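# Compression of Unstructured Data with Quantized Autoencoders: Optimality of Rotate-and-Round and Provable Benefit of Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Many compressors in machine learning encode a vector by a linear map followed by entrywise rounding. Even for standard Gaussian data, it has been unknown how well such an encoder performs when its matrix is optimized and the decoder is unrestricted. We prove that the variance explained by the code is at most the sum of the variances explained by its neurons separately, with equality only for orthogonal neurons. This gives the exact optimal error, in every dimension and for every number of quantization levels, whenever the code is no wider than the input: no decoder improves upon a rotation followed by scalar quantization. The answer changes for wider codes. At every sufficiently large bit rate $R$, a slightly redundant encoder with a multi-layer decoder is strictly better. The gain is of lower order, however: over all widths and decoders, the optimal error is $(\sqrt3\pi/2+o(1))\,4^{-R}$. Thus the factor $2.72$ that separates rotation-based quantizers from Shannon's limit at high rate cannot be reduced within this architecture.

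## 1. Introduction

Rounding the entries of a transformed vector is the basic step of neural compression (Ballé et al., 2017), of gradient compression (Vargaftik et al., 2021; 2022), and of the quantization of embeddings and attention caches (Zandieh et al., 2025). The encoder often has to be cheap, while the decoder can be elaborate. It is therefore natural to ask how much a strong decoder can compensate for a one-layer encoder.

Formally, an input $\boldsymbol x\in\mathbb R^d$ is mapped to the code $\boldsymbol z$ with entries

$$z_i=Q_i(\langle \boldsymbol b_i,\boldsymbol x\rangle),\qquad i=1,\dots,n. \tag{1}$$

Here the $\boldsymbol b_i$ are the rows of a matrix $\boldsymbol B\in\mathbb R^{n\times d}$, and $Q_i$ reports which of $L_i$ intervals contains its argument. The decoder $\hat{\boldsymbol x}(\boldsymbol z)$ is an arbitrary function. The mean-squared error (MSE), the bit rate and the relative width are

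$$\mathcal R=\frac1d\,\mathbb E\|\boldsymbol x-\hat{\boldsymbol x}(\boldsymbol z)\|^2,\qquad R=\frac1d\sum_{i=1}^n\log_2L_i,\qquad r=\frac nd. \tag{2}$$

The standard design, which we call *rotate-and-round*, uses orthonormal rows, optimal scalar quantizers and a linear decoder. For $\boldsymbol x\sim\mathcal N(\boldsymbol 0,\boldsymbol I)$ and large $R$, its MSE is about $2.72\cdot4^{-R}$, while Shannon's lower bound is $4^{-R}$.

There is partial evidence that this design is hard to beat. Shevchenko et al. (2023) prove that orthogonal rows are optimal for $r\le1$ when the decoder is *linear*. Kögler et al. (2024) show that nonlinear decoders help on sparse data, and remark that extra decoding layers bring nothing on Gaussian data. The support for that remark comes from rotationally invariant random encoders, so it does not cover an optimized $\boldsymbol B$. Lei et al. (2024) find experimentally that neural compressors do not beat scalar quantization on Gaussian inputs, whatever their depth or latent dimension. This leaves the following questions open:

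> *Can a learned matrix and a deep decoder improve upon rotate-and-round at the same bit rate? If so, how much of the gap to Shannon's limit can they close?*

Our arguments have a parallel in Kögler et al. (2024). They write sparse data as a Gaussian vector times a random mask, and recover the Gaussian problem by replacing the mask with its average. Our data has no mask, but the code creates two. The other neurons multiply the Gaussian density seen by a given neuron by a random function, and averaging this mask gives our lower bounds. The saturated neurons form a sparse binary mask, and controlling it by concentration, following their approach, gives our upper bound.

The main results are as follows.

- **Narrow codes.** Theorem 4.1 shows that explained variance is *subadditive* over neurons, for every encoder (1). For $r\le1$, it follows that rotate-and-round is exactly optimal among all matrices and decoders. This holds with fixed-length codes and with a factorized entropy model. Proposition 4.3 deduces that a random rotation is asymptotically minimax for arbitrary data.

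- **Redundancy helps.** Theorem 5.2 constructs, for every large $R$, an encoder with $r$ slightly above $1$ and a decoder with $O(R)$ layers which beat every autoencoder with $r\le 1$ at the same bit rate. For $R\le1$, no such gain exists.

- **The limit at any width.** Theorem 5.3 shows that no choice of width, matrix, quantizers and decoder improves the high-rate constant $\sqrt3\pi/2$.

The table compares our bounds with Shannon's, which to our knowledge was the best available for arbitrary matrices and decoders in these regimes. The first four columns take $n=d$ and $L_i=2^R$.

| | $R=1$ | $R=2$ | $R=3$ | $R=4$ | $R\to\infty$, any width |
|---|---|---|---|---|---|
| Shannon's bound | 0.250 | 0.0625 | 0.0156 | 0.0039 | $4^{-R}$ |
| This paper (tight) | 0.363 | 0.117 | 0.0345 | 0.0095 | $(\sqrt3\pi/2+o(1))\,4^{-R}$ |

## 2. Related work

**Theory of quantized autoencoders.** Shevchenko et al. (2023) bound the MSE of linear decoders through a Hermite expansion. Their comparison with general decoders uses the predictions of Tulino et al. (2013) for random matrices. Kögler et al. (2024) analyze gradient descent on sparse data, and obtain better decoders for a Haar encoder from approximate message passing. Companding theory limits invertible transforms at high resolution (Linder et al., 1999). As Lei et al. (2024) point out, it does not address finite rates.

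**Transform coding and random rotations.** For Gaussian data, classical results on the optimal transform assume high resolution or restrict the transform pair (Huang & Schultheiss, 1963; Goyal et al., 2000); see Jokar (2026) for a survey. DRIVE, EDEN and TurboQuant use a random rotation followed by scalar quantization (Vargaftik et al., 2021; 2022; Zandieh et al., 2025), and the last of these is compared with a Shannon-type bound. Ann et al. (2026) lower the constant $2.72$ by quantizing blocks of coordinates. By Theorem 5.3, some departure from (1) is necessary for this.

**Quantized frames.** With interval quantizers of fixed resolution, the MSE decays at best as $r^{-2}$ (Thao & Vetterli, 1996; Goyal et al., 1998). Redundancy is therefore regarded as a poor use of bits, which has motivated quantizers with disconnected cells (Boufounos, 2012; Kamilov et al., 2011). Our construction combines two known devices: frames as erasure codes (Goyal et al., 2001) and the rejection of saturated measurements (Laska et al., 2011). The new point is that they beat the *optimal* non-redundant scheme at equal bit rate.

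**Fisher information under quantization.** The explained variance $\mathbb E\|\mathbb E[\boldsymbol x|\boldsymbol z]\|^2$ is the trace of the Fisher information that $\boldsymbol z$ carries about a Gaussian mean. Barnes et al. (2020) bound it by a constant times the number of bits, for arbitrary encoders. Kipnis & Duchi (2022) study the efficiency $2/\pi$ of one-bit scalar mean estimation. Fisher information is not subadditive for dependent observations in general.

## 3. Preliminaries

**Notation.** Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. The variable $g$ is standard Gaussian, with density $\varphi$ and distribution function $\Phi$. Constants $C,c>0$ are universal and may change between lines. We write $u_i=\langle\boldsymbol b_i,\boldsymbol x\rangle$.

**Quantizers and MSE.** A quantizer is a partition of $\mathbb R$ into finitely many intervals of positive length, called cells. Biases, row norms and monotone activations can be absorbed into its thresholds, and constant neurons can be deleted. In lower bounds we thus assume $\|\boldsymbol b_i\|=1$ and $L_i\ge2$. Define

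$$D(Q)=\mathbb E\,\mathrm{Var}(g\mid Q(g)),\qquad J(Q)=1-D(Q).$$

Let $D_L$ be the minimum of $D(Q)$ over quantizers with $L$ cells. It is attained by the Lloyd–Max quantizer (Max, 1960; Lloyd, 1982), and $D_2=1-2/\pi$. As $L\to\infty$, the product $L^2D_L$ tends to the constant of Panter & Dite (1951),

$$\kappa:=\sqrt3\pi/2\approx2.72.$$

Unless stated otherwise, $\boldsymbol x\sim\mathcal N(\boldsymbol 0,\boldsymbol I_d)$. We let $\mathcal R_{\rm all}(R)$ be the infimum of the MSE over all $d,n$, all encoders (1) of bit rate at most $R$, and all decoders. The same infimum under the constraint $n\le d$ is $\mathcal R_{\rm narrow}(R)$.

## 4. Limitations of a linear encoding layer

Correlated neurons cut the space into complicated polyhedra, whose shape a deep decoder can exploit. Our central result is that this never makes up for the overlap between the neurons.

**Theorem 4.1 (Explained variance is subadditive).** *For all $d,n\ge1$, every encoder (1) with unit rows and $L_i\geq 2$, and every decoder,*

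$$\mathcal R\ \ge\ 1-\frac1d\sum_{i=1}^nJ(Q_i). \tag{3}$$

*Equality holds if and only if $\boldsymbol B\boldsymbol B^\top=\boldsymbol I_n$ and $\hat{\boldsymbol x}=\sum_i\mathbb E[u_i|z_i]\,\boldsymbol b_i$ almost surely.*

In words, $n$ neurons explain at most as much variance together as they do separately. The cells must be intervals. For instance, the bit $\mathbb 1\{|g|>1\}$ explains no variance alone, yet it improves upon $\mathrm{sign}(g)$ when the two are combined. The inequality extends to locally finite sets of thresholds, such as rounding to the integers: keep the thresholds in $[-N,N]$ and use martingale convergence as $N\to\infty$.

**Corollary 4.2 (Exact optima).**

1. *For $n\le d$ and $L_i\le L$, the minimum MSE is $1-r(1-D_L)$.*
2. *Let $\mathrm{cost}(Q)\ge0$ vanish on the one-cell quantizer. For every $d$, the infimum of $\mathcal R+d^{-1}\sum_i\mathrm{cost}(Q_i)$ over autoencoders with $n\le d$ is $\inf_Q\{D(Q)+\mathrm{cost}(Q)\}$. Moreover, $\mathcal R_{\rm narrow}$ is the lower convex envelope of the points $(\log_2L,D_L)$, $L\ge1$.*
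3. *For $R\le1$, we have $\mathcal R_{\rm all}(R)=\mathcal R_{\rm narrow}(R)=1-2R/\pi$.*

If the cost is proportional to the entropy of $Q(g)$, the objective in part 2 is that of neural compression with a factorized entropy model. For one-layer encoders with $n\le d$, the behavior observed by Lei et al. (2024) is therefore that of the global optimum.

**Proof sketch.** Fix a neuron $i$ and condition on the value $K$ of all the others. The density of $u_i$ becomes proportional to $\varphi\,h_K$, where

$$h_K(t)=\mathbb P(\boldsymbol z_{-i}=K\mid u_i=t).$$

So $u_i$ is a Gaussian under the random mask $h_K/\mathbb P(\boldsymbol z_{-i}=K)$, whose average is the constant $1$. Integration by parts writes the explained variance as a sum of one term per neuron. The $i$-th term is the expected value of a functional of the mask, and that functional equals $J(Q_i)$ at the constant mask.

It remains to replace the mask by its average. Kögler et al. (2024) do this by concentration, but our masks need not concentrate. We use instead that they are *log-concave*, and show that on such masks the functional lies below a linear one which touches it at $1$. This reduces to exponential masks, where it follows from the fact that a log-concave law has skewness at most $2$. The full proof is in Appendix A. ∎

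**Beyond Gaussian data: sparse and worst-case inputs.** Suppose that each entry of $\boldsymbol x$ is independently $\mathcal N(0,1/p)$ with probability $p$, and zero otherwise. Revealing the support to the decoder and applying (3) on it gives $\mathcal R\ge1-r(1-D_L)/p$ when $L_i\le L$. On such data, deep decoders can therefore raise the explained variance above its Gaussian value by a factor of at most $1/p$.

For arbitrary data, rotation-based quantizers normalize the input, use shared randomness, and may send a few extra numbers such as a scale. Accordingly, a *scheme* applies an encoder (1) with $L_i\le L$ to a vector $\boldsymbol v$ with $\|\boldsymbol v\|^2=d$, and appends an arbitrary message of $k_d$ bits. The encoder, message and decoder may all depend on shared randomness.

**Proposition 4.3 (Random rotations are minimax).** *Fix $L\ge2$ and $r\in(0,1]$. Let $n=\lfloor rd\rfloor$ and $k_d=o(d)$. Then*

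$$\lim_{d\to\infty}\ \inf_{\rm schemes}\ \sup_{\|\boldsymbol v\|^2=d}\ \frac1d\,\mathbb E\|\boldsymbol v-\hat{\boldsymbol v}\|^2=1-r(1-D_L). \tag{4}$$

*If the schemes must satisfy $\mathbb E\hat{\boldsymbol v}=\boldsymbol v$ for all $\boldsymbol v$, the limit inferior is at least $\frac1{r(1-D_L)}-1$.*

The upper bound in (4) is the known analysis of rotate-and-round, and the lower bound is new. For $r=1$, the bound for unbiased schemes is $D_L/(1-D_L)$. This is the asymptotic error of unbiased EDEN, and it equals $\pi/2-1$ at one bit (Vargaftik et al., 2021; 2022). The proofs of Corollary 4.2 and Proposition 4.3 are in Appendix B.

## 5. Provable benefit of redundancy and depth

We now allow $n>d$ at a fixed bit rate, so that extra neurons must be paid for by coarser quantizers. Throughout this section, $R_0$ is a sufficiently large universal constant.

### 5.1. Improving upon rotate-and-round

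We first record the value to be beaten. It applies to narrow codes with any decoder, and also to the wide two-layer model of Shevchenko et al. (2023).

**Proposition 5.1 (Baseline).** *Let the bit rate be at most $R$, with $R\ge R_0$. Suppose that either (a) $n\le d$, or (b) $\hat{\boldsymbol x}=\boldsymbol A\,q(\boldsymbol B\boldsymbol x)$, where $\boldsymbol B$ has unit rows and $q$ is an odd step function with $L$ steps, applied entrywise. Then*

$$\mathcal R\ge\kappa\,4^{-R}\,\big(1-C\,2^{-R/5}\big). \tag{5}$$

The Lloyd–Max quantizer spends many of its cells on rare large values. We give these values up and recover them from the redundancy. Let $\boldsymbol B=\sqrt r\,\boldsymbol U$, where $\boldsymbol U\in\mathbb R^{n\times d}$ has orthonormal columns. The projection $\boldsymbol P=\boldsymbol I-r^{-1}\boldsymbol B\boldsymbol B^\top$ then annihilates $\boldsymbol u=\boldsymbol B\boldsymbol x$.

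Each neuron has $L-2$ cells in $[-T,T]$ and two saturated cells outside. Let $\boldsymbol M$ be the diagonal $0/1$ matrix marking the saturated neurons. Let $\hat u^0_i$ be $0$ if neuron $i$ is saturated, and the midpoint of its cell otherwise. The decoder is

$$\hat{\boldsymbol u}^{\ell+1}=\hat{\boldsymbol u}^{\ell}-\eta\,\boldsymbol M\boldsymbol P\hat{\boldsymbol u}^{\ell},\qquad\hat{\boldsymbol x}=r^{-1}\boldsymbol B^\top\hat{\boldsymbol u}^{\ell_*},\qquad\eta=\frac{n-1}{n-d}. \tag{6}$$

It consists of $\ell_*$ residual layers with weights $\boldsymbol B,\boldsymbol B^\top$, gated by the mask $\boldsymbol M$.

**Theorem 5.2 (Redundancy and depth help).** *For each $R\ge R_0$ there are $T$, $L$, $\ell_*=O(R)$ and $\varepsilon=\Theta(1/(R^2\ln R))$ with the following property. For all large $d$ and $n=\lfloor(1+\varepsilon)d\rfloor$, some autoencoder of the form (6) has bit rate at most $R$ and*

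$$\mathcal R\le\kappa\,4^{-R}\Big(1-\frac c{R\ln R}\Big). \tag{7}$$

*In particular, $\mathcal R_{\rm all}(R)<\mathcal R_{\rm narrow}(R)$.*

The proof takes $\boldsymbol U$ Haar distributed and moves the mask into the weights. The masked matrix $\eta\boldsymbol M\boldsymbol P\boldsymbol M$ concentrates around its average, which is close to $\boldsymbol M$, so the iteration contracts.

Three effects then compete. Saturating a fraction $\delta$ of the neurons lowers the error of the others by a relative amount $\delta^{1/3}$, up to logarithms. Recovering the saturated values costs $O(\delta/\varepsilon)$, and paying for the extra neurons costs $O(\varepsilon R)$. For suitable $\delta$ and $\varepsilon$, the first effect dominates. See Appendix C.3.

### 5.2. The optimal constant at any width

**Theorem 5.3 (The gap to Shannon's limit persists).** *For $R\ge R_0$,*

$$\mathcal R_{\rm all}(R)\ge\kappa\,4^{-R}\big(1-CR^{-1/5}\big). \tag{8}$$

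*Together with (7), this gives $\lim_{R\to\infty}4^R\,\mathcal R_{\rm all}(R)=\sqrt3\pi/2$.*

For wide codes, the right-hand side of (3) can be negative, because each neuron is credited with up to one unit of variance. We first reveal to the decoder a noisy copy of $\boldsymbol x$, which leaves a conditional variance of order $R\,4^{-R}$. At that scale, the variance a neuron explains is at most a fixed multiple of the bits it uses. Theorem 4.1, applied conditionally, then gives (8). See Appendix C.2.

**What remains open.** We do not determine $\mathcal R_{\rm all}(R)$ exactly for $R>1$, nor the smallest rate at which redundancy helps. The correction terms in (7) and (8) do not match. Multi-layer encoders, encoders with feedback and non-isotropic covariances are not covered.

## A. Proof of Theorem 4.1

### A.1. Additional notation

Let $I$ be a closed interval with endpoints $-\infty\le a<a'\le\infty$. We write $\mathbb E_I$ for expectation with respect to $g$ conditioned on $I$, and set $\mu_I=\mathbb E_Ig$.

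A *mask* is a bounded, continuous, log-concave function $h:\mathbb R\to[0,\infty)$. If $h$ is not identically zero on $I$, define

$$\mu_I(h)=\frac{\mathbb E_I[g\,h(g)]}{\mathbb E_Ih(g)},\qquad F_I(h)=\mu_I(h)\,\big[\varphi(a)h(a)-\varphi(a')h(a')\big].$$

Terms at infinite endpoints are zero. If $h$ vanishes on $I$, set $F_I(h)=0$. Since $\varphi(a)-\varphi(a')=\mathbb P(g\in I)\mu_I$, summing over the cells of a quantizer gives

$$J(Q)=\sum_{I\in Q}\mathbb P(g\in I)\,\mu_I^2=\sum_{I\in Q}F_I(1). \tag{9}$$

### A.2. Auxiliary results

The first lemma is Lemma 2 of Bubeck & Eldan (2015). We need its equality case, so we include a proof by counting sign changes, a classical method that Eitan (2021) also applies to this question.

**Lemma A.1 (Skewness).** *If $X$ has a log-concave density, then $\mathbb E(X-\mathbb EX)^3\le2\,\mathrm{Var}(X)^{3/2}$. Equality requires $X$ to be a shifted exponential variable.*

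*Proof.* Standardize $X$, and let $f$ be its density. Let $f_0(t)=e^{-(t+1)}\mathbb 1\{t\ge-1\}$. This density has mean $0$, variance $1$ and third moment $2$, so $f-f_0$ integrates to zero against every quadratic.

We have $f\ge f_0$ on $(-\infty,-1)$. By log-concavity, $\{t\ge-1:f(t)>f_0(t)\}$ is an interval. Call its endpoints $t_1\le t_2$, with $t_1=t_2=-1$ if it is empty.

If $t_2=\infty$, then $(t+1)(t-t_1)(f-f_0)$ is nonnegative and has positive integral, which is impossible. Hence $t_2<\infty$, and

$$(t+1)(t-t_1)(t-t_2)\,\big(f(t)-f_0(t)\big)\le0\quad\text{for all }t.$$

Integrating gives $\mathbb EX^3-2\le0$, with equality only if $f=f_0$ almost everywhere. ∎

**Lemma A.2 (Parallel neurons).** *If $Q$ and $Q'$ each have at least two cells, their common refinement satisfies $J(Q\vee Q')<J(Q)+J(Q')$. Moreover,*

$$J(Q)\le\sum_{t\text{ threshold of }Q}j(t),\qquad j(t):=\frac{\varphi(t)^2}{\Phi(t)(1-\Phi(t))}. \tag{10}$$

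*Proof.* Regrouping (9) by thresholds gives $J(Q)=\sum_t\varphi(t)(\mu_t^+-\mu_t^-)$, where $\mu_t^-<t<\mu_t^+$ are the centroids of the two cells adjacent to $t$. Adding thresholds moves these centroids toward $t$, strictly so when the corresponding cell shrinks. This proves the non-strict inequality. It also proves (10), as $j(t)$ is the value of the term at $t$ when there are no other thresholds.

For strictness, there are two cases. A threshold shared by $Q$ and $Q'$ is counted twice in $J(Q)+J(Q')$. If there is none, two consecutive thresholds of $Q\vee Q'$ come from different quantizers, and an adjacent cell shrinks. ∎

### A.3. Averaging the mask

**Lemma A.3 (Linear majorant).** *Let $I$ have a finite left endpoint $a$. There is $c_I>0$ such that every mask $h$ not identically zero on $I$ satisfies*

$$h(a)\,\big(\mu_I(h)-\mu_I\big)\le c_I\,\big(\mathbb E_Ih-h(a)\big). \tag{11}$$

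*Equality requires $h$ to be constant on $I$.*

*Proof.* Let $Y=g-a\geq 0$, with $g$ conditioned on $I$, and set $c_I=\mathrm{Var}(Y)/\mathbb EY$. If $h(a)=0$, then (11) holds strictly. Otherwise, rescale so that $h(a)=1$.

The function $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda Y}$ is smooth on $\mathbb R$ and increases from $-\infty$ to $\infty$. Choose $\lambda$ with $e^{\Lambda(\lambda)}=\mathbb E_Ih$.

*Step 1: reduction to an exponential.* The function $\ln h(a+y)-\lambda y$ is concave and vanishes at $0$. Hence the set of $y$ in the support of $Y$ with $h(a+y)\ge e^{\lambda y}$ is an interval containing $0$. Let $y_0$ be its right endpoint. If $y_0=\infty$, the two functions coincide because their means agree, and we reset $y_0=0$. In either case,

$$(Y-y_0)\big(h(a+Y)-e^{\lambda Y}\big)\le0 .$$

Taking expectations and dividing by $e^{\Lambda(\lambda)}$ gives

$$\mu_I(h)-\mu_I\le\Lambda'(\lambda)-\Lambda'(0), \tag{12}$$

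with equality only if $h(a+y)=e^{\lambda y}$ on the support of $Y$.

*Step 2: the exponential case.* At each point, $\Lambda'$, $\Lambda''$ and $\Lambda'''$ are the mean, variance and third central moment of an exponential tilt of $Y$. Such a tilt is a truncated Gaussian on $[0,\infty)$, so $\Lambda'>0$, and $\Lambda'''<2(\Lambda'')^{3/2}$ by Lemma A.1. The function $\psi=\Lambda''/(\Lambda'e^\Lambda)$ therefore satisfies

$$(\ln\psi)'=\frac{\Lambda'''}{\Lambda''}-\frac{\Lambda''}{\Lambda'}-\Lambda'<2\sqrt{\Lambda''}-\frac{\Lambda''}{\Lambda'}-\Lambda'=-\frac{(\sqrt{\Lambda''}-\Lambda')^2}{\Lambda'}\le0 .$$

So $\psi$ is strictly decreasing, and $\psi(0)=c_I$. For either sign of $\lambda$,

$$\Lambda'(\lambda)-\Lambda'(0)=\int_0^\lambda\psi\,(e^\Lambda)'\le c_I\big(e^{\Lambda(\lambda)}-1\big)=c_I(\mathbb E_Ih-1),$$

with equality only if $\lambda=0$. Combining this with (12) proves both claims. ∎

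**Lemma A.4 (Replacing masks by their average).** *Let $(h_K)$ be finitely many masks with $\sum_Kh_K\equiv1$, and let $I\ne\mathbb R$. Then $\sum_KF_I(h_K)\le F_I(1)$. Equality requires every $h_K$ to be constant on $I$.*

*Proof.* At a finite right endpoint, Lemma A.3 applied to $-I$ gives $h(a')(\mu_I-\mu_I(h))\le c'_I(\mathbb E_Ih-h(a'))$ for some $c_I'>0$. Hence every mask satisfies

$$F_I(h)\le\mu_I\big[\varphi(a)h(a)-\varphi(a')h(a')\big]+c_I\varphi(a)\big(\mathbb E_Ih-h(a)\big)+c'_I\varphi(a')\big(\mathbb E_Ih-h(a')\big),$$

where terms at infinite endpoints are omitted. Both sides are zero if $h$ vanishes on $I$, and the inequality is strict unless $h$ is constant on $I$. The right-hand side is linear in $h$ and equals $F_I(1)$ at $h=1$. Sum over $K$. ∎

### A.4. Conclusion of the proof

Let $V=\mathbb E\|\mathbb E[\boldsymbol x|\boldsymbol z]\|^2$. Since

$$d\,\mathcal R=d-V+\mathbb E\|\hat{\boldsymbol x}-\mathbb E[\boldsymbol x|\boldsymbol z]\|^2, \tag{13}$$

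the inequality (3) amounts to $V\le\sum_iJ(Q_i)$.

*Parallel rows.* Two neurons with $\boldsymbol b_i=\pm\boldsymbol b_j$ can be merged into one, after reflecting a quantizer if needed. This preserves $V$, and it strictly decreases $\sum_iJ(Q_i)$ by Lemma A.2. It thus suffices to treat pairwise non-parallel rows, and equality can occur only in that case.

*The masks.* For each tuple $K$ of cells of the neurons other than $i$, the set $S_K=\{\boldsymbol z_{-i}=K\}\subset\mathbb R^d$ is convex. Let $\boldsymbol x^\perp$ be a standard Gaussian vector in $\boldsymbol b_i^\perp$, and put

$$h_{i,K}(t)=\mathbb P(t\boldsymbol b_i+\boldsymbol x^\perp\in S_K).$$

These functions sum to $1$ over $K$. They are log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Each $\langle\boldsymbol b_j,\boldsymbol x^\perp\rangle$ with $j\ne i$ has a density, so $t\boldsymbol b_i+\boldsymbol x^\perp$ lies on $\partial S_K$ with probability zero. By dominated convergence, they are also continuous.

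*Integration by parts.* Fix cells $(I_1,\dots,I_n)$, where $I_i$ has endpoints $a_i<a_i'$. Let $K_i$ be this tuple without its $i$-th entry, and let $S=\{u_i\in I_i\text{ for all }i\}$.

Suppose first that $\mathbb P(S)>0$. Then $S$ is a convex polyhedron with non-empty interior. Its boundary lies in the distinct hyperplanes $\{u_i=a_i\}$ and $\{u_i=a_i'\}$, with outer normals $-\boldsymbol b_i$ and $\boldsymbol b_i$. The integral of the Gaussian density $\varphi_d$ over the face in $\{u_i=t\}$ is $\varphi(t)h_{i,K_i}(t)$. As $\boldsymbol x\varphi_d=-\nabla\varphi_d$, the divergence theorem gives

$$\mathbb E[\boldsymbol x\mathbb 1_S]=\sum_i\big[\varphi(a_i)h_{i,K_i}(a_i)-\varphi(a'_i)h_{i,K_i}(a'_i)\big]\,\boldsymbol b_i .$$

Take the inner product with $\mathbb E[\boldsymbol x|S]$, and use $\langle\boldsymbol b_i,\mathbb E[\boldsymbol x|S]\rangle=\mu_{I_i}(h_{i,K_i})$. This yields

$$\mathbb P(S)\,\|\mathbb E[\boldsymbol x|S]\|^2=\sum_iF_{I_i}(h_{i,K_i}).$$

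If $\mathbb P(S)=0$, each $h_{i,K_i}$ vanishes on $I_i$, so the right-hand side is zero. Summing over all tuples and applying Lemma A.4 and (9),

$$V=\sum_i\sum_{I\in Q_i}\sum_KF_I(h_{i,K})\le\sum_i\sum_{I\in Q_i}F_I(1)=\sum_iJ(Q_i).$$

*Equality.* If equality holds, each $h_{i,K}$ is constant on every closed cell of $Q_i$, hence on $\mathbb R$. So $u_i$ is independent of $z_j$ for $j\ne i$, and

$$0=\mathbb E[u_i|z_j]=\langle\boldsymbol b_i,\boldsymbol b_j\rangle\,\mathbb E[u_j|z_j].$$

Since $L_j\ge2$, the last factor is not identically zero, and $\langle\boldsymbol b_i,\boldsymbol b_j\rangle=0$. Conversely, orthonormal rows give $\mathbb E[\boldsymbol x|\boldsymbol z]=\sum_i\mathbb E[u_i|z_i]\boldsymbol b_i$ and $V=\sum_iJ(Q_i)$. The condition on the decoder follows from (13). ∎

## B. MSE characterizations

### B.1. Proof of Corollary 4.2

For $n\le d$, add $d-n$ one-cell quantizers, each with $D(Q)=1$. Then (3) reads

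$$\mathcal R\ge\frac1d\sum_{i=1}^dD(Q_i), \tag{14}$$

and orthonormal rows attain this value. Optimizing over the quantizers gives parts 1 and 2.

For part 3, we have $J(Q)\le\frac2\pi\log_2L$ for every quantizer with $L$ cells. Indeed, $1-D_2=2/\pi$, and the right-hand side exceeds $1$ for $L\ge3$. So (3) gives $\mathcal R\ge1-2R/\pi$ at any width. This value is approached by $\lfloor Rd\rfloor$ orthogonal sign neurons as $d\to\infty$. ∎

### B.2. Proof of Proposition 4.3

*Upper bound.* Let $\boldsymbol B$ consist of $n$ rows of a Haar orthogonal matrix. Let $q$ send each Lloyd–Max cell to its centroid, and put $\hat{\boldsymbol v}=\boldsymbol B^\top q(\boldsymbol B\boldsymbol v)$. Then

$$\|\boldsymbol v-\hat{\boldsymbol v}\|^2=d-\|\boldsymbol B\boldsymbol v\|^2+\|\boldsymbol B\boldsymbol v-q(\boldsymbol B\boldsymbol v)\|^2.$$

The law of each entry of $\boldsymbol B\boldsymbol v$ does not depend on $\boldsymbol v$, has second moment $1$, and tends to $\mathcal N(0,1)$. The normalized error thus tends to $1-r+rD_L$.

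*Lower bound.* Write $\boldsymbol x=\tau\boldsymbol v$, with $\boldsymbol x$ Gaussian and $\tau=\|\boldsymbol x\|/\sqrt d$. Then $\boldsymbol v$ is uniform on the sphere and independent of $\tau$. We bound the average error over $\boldsymbol v$, uniformly over the value of the shared randomness, which we fix. Let $\boldsymbol z,\boldsymbol z'$ be the codes of $\boldsymbol x,\boldsymbol v$. Let $W$ consist of $\boldsymbol z'$ and the extra message.

We first show that the conditional entropy $H(W|\boldsymbol z)$, in nats, is $o(d)$. For $d\ge3$, the density $f$ of $\langle\boldsymbol b_i,\boldsymbol v\rangle$ is symmetric and unimodal, so $|t|f(t)\le1/2$. Given $\tau$, a fixed threshold therefore separates $\langle\boldsymbol b_i,\boldsymbol v\rangle$ from $\tau\langle\boldsymbol b_i,\boldsymbol v\rangle$ with probability at most $|\ln\tau|/2$. Moreover,

$$4\,\mathbb E\ln^2\tau\le\mathbb E[\tau^2+\tau^{-2}-2]=2/(d-2).$$

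Hence $\mathbb P(z_i\ne z_i')\le CL/\sqrt d$. Fano's inequality, applied to each coordinate, gives $H(W|\boldsymbol z)=o(d)$.

Next, we show that $W$ is of little use to a decoder that knows $\boldsymbol z$. A Gaussian with identity covariance, conditioned on a convex set, has covariance at most $\boldsymbol I$ (Brascamp & Lieb, 1976). This applies to every exponential tilt of the law of $\boldsymbol x$ given $\boldsymbol z$, so

$$\ln\mathbb E\big[e^{\langle\boldsymbol\lambda,\boldsymbol x-\mathbb E[\boldsymbol x|\boldsymbol z]\rangle}\,\big|\,\boldsymbol z\big]\le\|\boldsymbol\lambda\|^2/2 .$$

Let $\boldsymbol\Delta=\mathbb E[\boldsymbol x|\boldsymbol z,W=w]-\mathbb E[\boldsymbol x|\boldsymbol z]$. Restricting the expectation to $\{W=w\}$ and using Jensen's inequality with $\boldsymbol\lambda=\boldsymbol\Delta$ gives $\|\boldsymbol\Delta\|^2\le-2\ln\mathbb P(W=w|\boldsymbol z)$. Since $\hat{\boldsymbol v}$ is a function of $W$, Theorem 4.1 yields

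$$\mathbb E\|\boldsymbol x-\hat{\boldsymbol v}\|^2\ge\mathbb E\|\boldsymbol x-\mathbb E[\boldsymbol x|\boldsymbol z]\|^2-2H(W|\boldsymbol z)\ge d-n(1-D_L)-o(d).$$

Finally, $\mathbb E\|\boldsymbol x-\boldsymbol v\|^2\le d\,\mathbb E(\tau^2-1)^2=2$. The triangle inequality in $L^2$ completes the proof of (4).

*Unbiased schemes.* If an unbiased scheme has average normalized error $E$, then $\hat{\boldsymbol v}/(1+E)$ has average normalized error $E/(1+E)$. Applying the lower bound to this rescaled scheme gives the last claim. ∎

## C. High-rate analysis

Put $\rho=R\ln2$, so that $4^{-R}=e^{-2\rho}$ and the rate constraint is $\sum_i\ln L_i\le\rho d$. We assume throughout that $\rho$ is large. For $T>0$, a Gaussian integral gives

$$Z_T:=\int_{-T}^T\varphi^{1/3},\qquad Z_T^3=12\kappa\,(1-\alpha_T)^3,\qquad\alpha_T:=\mathbb P(|g|>T/\sqrt3)\le e^{-T^2/6}. \tag{15}$$

### C.1. A scalar bound and proof of Proposition 5.1

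For $\sigma\in(0,1]$, let $u=\theta+\sigma g$, where $\theta\sim\mathcal N(0,1-\sigma^2)$ is independent of $g$. Define

$$D^\sigma(Q)=\mathbb E\,\mathrm{Var}(u\mid\theta,Q(u)).$$

The next lemma is a quantitative Panter–Dite bound that allows for this side information.

**Lemma C.1.** *Let $A\ge2$, and let $L\ge A/\sigma$ be real. If $Q$ has at most $L$ cells, then*

$$D^\sigma(Q)\ge\kappa_A/L^2,\qquad\kappa_A:=\kappa\big(1-C\sqrt{\ln A/A}\big).$$

*Proof.* We may assume that $A$ is large. Set $T=\sqrt{3\ln A}$ and $w=\sigma/\sqrt A$. Refining $Q$ cannot increase $D^\sigma(Q)$, so add the thresholds that divide $[-T,T]$ into $\lceil2T/w\rceil$ equal parts. Every cell $I\subset[-T,T]$ now has length $|I|\le w$. The number of these cells is

$$N\le L+2T/w\le L(1+2T/\sqrt A).$$

Given $\theta$ and such a cell $I$, the density of $u$ is proportional to $e^{-(t-\theta)^2/2\sigma^2}$ on $I$. On the event $u\in I$, the oscillation of its logarithm over $I$ is at most $\omega=w(|u-\theta|+w)/\sigma^2$. The density is thus at least $(1-\omega)/|I|$, and its variance is at least $(1-\omega)|I|^2/12$.

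Given $u$, we have $u-\theta\sim\mathcal N(\sigma^2u,\sigma^2(1-\sigma^2))$. For $|u|\le T$, it follows that

$$\mathbb E[\omega|u]\le w(\sigma^2T+\sigma+w)/\sigma^2\le(T+2)/\sqrt A .$$

Consequently,

$$D^\sigma(Q)\ge\Big(1-\frac{T+2}{\sqrt A}\Big)\frac1{12}\sum_{I\subset[-T,T]}\mathbb P(g\in I)\,|I|^2 .$$

Hölder's inequality gives $\mathbb P(g\in I)|I|^2\ge(\int_I\varphi^{1/3})^3$. By convexity, the sum is therefore at least $Z_T^3/N^2$. Conclude by (15), using $\alpha_T\le A^{-1/2}$. ∎

*Proof of Proposition 5.1.* Take $\sigma=1$, $A=e^{\rho/2}$ and $D_*=\kappa_Ae^{-2\rho}$. Then $D_*$ is at least the right-hand side of (5). We claim that

$$D_L\ge D_*(1+2\rho-2\ln L)\qquad\text{for all }L\ge1. \tag{16}$$

For $L\ge A$, this follows from Lemma C.1 and $e^y\ge1+y$. For $L<A$, the lemma gives $D_L\ge\kappa_A/A^2=D_*e^\rho\ge D_*(1+2\rho)$.

In case (a), substituting (16) into (14) gives $\mathcal R\ge D_*$.

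In case (b), we may assume $r>1$. We may also assume $\mathbb E[gq(g)]\ne0$, since otherwise $\mathcal R\ge1$. Proposition 4.3 of Shevchenko et al. (2023) states that, for unit rows, an odd square-integrable activation $q$ and $r>1$,

$$\mathcal R\ge\frac\nu{r+\nu},\qquad\nu=\frac{\mathbb E\,q(g)^2}{(\mathbb E[gq(g)])^2}-1 .$$

By Cauchy–Schwarz, $\nu\ge D_L/(1-D_L)$, so $\mathcal R\ge D_L/r$. As $\rho\ge r\ln L$ and $2\ln L\ge1$, (16) gives $D_L\ge rD_*$. ∎

### C.2. Proof of Theorem 5.3

This time, set

$$A=\sqrt{\rho/\ln\rho},\qquad D_*=\kappa_Ae^{-2\rho},\qquad\sigma^2=(1+2\rho)D_* .$$

For large $\rho$, we have $\sigma\le1/2$ and $\kappa_A\ge\kappa(1-C\rho^{-1/5})\ge2$. It suffices to prove $\mathcal R\ge D_*$.

Write $\boldsymbol x=\boldsymbol\theta+\sigma\boldsymbol g$, with independent $\boldsymbol\theta\sim\mathcal N(\boldsymbol 0,(1-\sigma^2)\boldsymbol I)$ and $\boldsymbol g\sim\mathcal N(\boldsymbol 0,\boldsymbol I)$. Given $\boldsymbol\theta$, the code is an encoding of $\boldsymbol g$ of the form (1), in which each threshold $t$ of $Q_i$ becomes $(t-\langle\boldsymbol b_i,\boldsymbol\theta\rangle)/\sigma$. Applying Theorem 4.1 conditionally and averaging,

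$$\mathcal R\ge\sigma^2-\frac1d\sum_iG(Q_i),\qquad G(Q):=\sigma^2-D^\sigma(Q).$$

We claim that every $Q$ with $L\ge2$ cells satisfies

$$G(Q)\le2D_*\ln L. \tag{17}$$

This gives $\mathcal R\ge\sigma^2-2\rho D_*=D_*$, as required. We check (17) in three cases.

*Case 1: $L\ge A/\sigma$.* By Lemma C.1,

$$D^\sigma(Q)\ge D_*e^{2(\rho-\ln L)}\ge D_*(1+2\rho-2\ln L)=\sigma^2-2D_*\ln L .$$

*Case 2: $L<A/\sigma$ and $2\ln L\ge(1+2\rho)(1-2/A^2)$.* Lemma C.1, with $A/\sigma$ in place of $L$, gives $D^\sigma(Q)\ge2\sigma^2/A^2$. So $G(Q)\le\sigma^2(1-2/A^2)\le2D_*\ln L$.

*Case 3: $2\ln L<(1+2\rho)(1-2/A^2)$.* Then $L\le e^{\rho+1/2}\rho^{-2}$, so $\sigma L\le C\rho^{-3/2}$. The function $j$ in (10) is integrable, and the density of $\theta$ is at most $1$. Summing over the thresholds of $Q$,

$$G(Q)\le\sigma^2\sum_t\mathbb E\,j\Big(\frac{t-\theta}\sigma\Big)\le C\sigma^3L\le CD_*\rho^{-1/2}\le2D_*\ln2 .$$

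This proves (17). ∎

### C.3. Proof of Theorem 5.2

**Lemma C.2 (Concentration of the masked weights).** *Fix $\boldsymbol u\in\mathbb R^n\setminus\{\boldsymbol 0\}$, a diagonal $0/1$ matrix $\boldsymbol M$ of trace $s$, and a vector $\boldsymbol e$ with $\boldsymbol M\boldsymbol e=\boldsymbol 0$. Assume that $\beta:=\|\boldsymbol M\boldsymbol u\|^2/\|\boldsymbol u\|^2\le1/3$. Let $\boldsymbol P$ project onto a uniformly random $k$-dimensional subspace of $\boldsymbol u^\perp$, where $1\le k<n-1$, and let $\eta=(n-1)/k$. Then*

$$\mathbb P\big(\|\boldsymbol M-\eta\boldsymbol M\boldsymbol P\boldsymbol M\|>\tfrac12\big)\le2\cdot9^se^{-ck},\qquad\mathbb E\|\eta\boldsymbol M\boldsymbol P\boldsymbol e\|^2\le\Big(\beta+\frac{2s}k\Big)\|\boldsymbol e\|^2 .$$

*Proof.* Let $\boldsymbol\Pi$ project onto $\boldsymbol u^\perp$, and put $\boldsymbol X=\eta\boldsymbol P-\boldsymbol\Pi$, so that $\mathbb E\boldsymbol X=\boldsymbol 0$. For a unit vector $\boldsymbol v\perp\boldsymbol u$, the variable $\|\boldsymbol P\boldsymbol v\|^2$ has law $\mathrm{Beta}(\frac k2,\frac{n-1-k}2)$. The variance of this law and its standard tail bound (Vershynin, 2018, Lemma 5.3.2) give

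$$\mathbb E\langle\boldsymbol v,\boldsymbol X\boldsymbol v\rangle^2\le2/k,\qquad\mathbb P\big(|\langle\boldsymbol v,\boldsymbol X\boldsymbol v\rangle|>\tfrac1{12}\big)\le2e^{-ck}.$$

Both bounds extend to all unit vectors, because $\boldsymbol X=\boldsymbol\Pi\boldsymbol X\boldsymbol\Pi$.

The unit sphere in the range of $\boldsymbol M$ has a $1/4$-net with at most $9^s$ points. A union bound over the net gives $\|\boldsymbol M\boldsymbol X\boldsymbol M\|\le1/6$, except with probability $2\cdot9^se^{-ck}$. Since $\|\boldsymbol M-\boldsymbol M\boldsymbol\Pi\boldsymbol M\|=\beta\le1/3$, the first claim follows.

For the second, write $\eta\boldsymbol M\boldsymbol P\boldsymbol e=\boldsymbol M\boldsymbol\Pi\boldsymbol e+\boldsymbol M\boldsymbol X\boldsymbol e$. The first term equals $-\boldsymbol M\boldsymbol u\,\langle\boldsymbol u,\boldsymbol e\rangle/\|\boldsymbol u\|^2$, whose squared norm is at most $\beta\|\boldsymbol e\|^2$. The second term is centered. Polarization gives $\mathbb E\langle\boldsymbol v,\boldsymbol X\boldsymbol v'\rangle^2\le2/k$ for unit vectors $\boldsymbol v,\boldsymbol v'$. Summing over the $s$ marked coordinates, $\mathbb E\|\boldsymbol M\boldsymbol X\boldsymbol e\|^2\le2s\|\boldsymbol e\|^2/k$. ∎

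**Parameters.** For a small universal constant $c_0>0$, set

$$\alpha=\frac{c_0}{\rho\ln\rho},\qquad\varepsilon=\frac\alpha{2\rho},\qquad L=\lfloor e^{\rho/(1+\varepsilon)}\rfloor,\qquad\ell_*=\lceil3\rho\rceil .$$

Define $T$ by $\alpha_T=\alpha$. With $n=\lfloor(1+\varepsilon)d\rfloor$ we have $n\ln L\le\rho d$, so the bit rate is at most $R$. Below, $o(\alpha)$ refers to $\rho\to\infty$.

Let $\delta=\mathbb P(|g|>T)$ and $\bar\beta=\mathbb E[g^2\mathbb 1\{|g|>T\}]$. By (15), $T^2\le12\ln\rho$. The estimate $\mathbb P(|g|>y)\asymp e^{-y^2/2}/y$ for $y\geq 1$ gives $\delta\le CT^2\alpha^3$ and $\bar\beta\le CT^4\alpha^3$. Hence $\delta/\varepsilon\le Cc_0\alpha$ and $\bar\beta=o(\alpha)$. We fix $c_0$ so that, for large $\rho$,

$$16\bar\beta+48\,\delta/\varepsilon\le\alpha/2. \tag{18}$$

**Error of the unsaturated neurons.** Divide $[-T,T]$ into $L-2$ cells, each with $\int_I\varphi^{1/3}=Z_T/(L-2)$. Their lengths are at most

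$$w=Z_T\,\varphi(T)^{-1/3}/(L-2)\le C\rho^2/L .$$

On each cell, $\max_I\varphi\le e^{Tw}\min_I\varphi$ and $|I|^3\min_I\varphi\le Z_T^3/(L-2)^3$. Rounding $g$ to the midpoint of $I$ contributes at most $|I|^3\max_I\varphi/12$ to the expected squared error. The total error on $\{|g|\le T\}$ is thus

$$D_{\rm in}\le e^{Tw}\,\frac{\kappa(1-\alpha)^3}{(L-2)^2}\le\kappa e^{-2\rho}\big(1-2\alpha+o(\alpha)\big). \tag{19}$$

The last step uses $L\ge e^{\rho(1-\varepsilon)}-1$ and $2\rho\varepsilon=\alpha$.

**The random encoder.** Fix $\rho$, let $d\to\infty$, and take $\boldsymbol U$ Haar distributed. Put $k=n-d$, $s=\mathrm{tr}\,\boldsymbol M$ and $\boldsymbol e=(\boldsymbol I-\boldsymbol M)(\hat{\boldsymbol u}^0-\boldsymbol u)$. Both $\boldsymbol M$ and $\boldsymbol e$ are functions of $\boldsymbol u$.

The law of $(\boldsymbol u,\boldsymbol P)$ is invariant under $(\boldsymbol u,\boldsymbol P)\mapsto(\boldsymbol O\boldsymbol u,\boldsymbol O\boldsymbol P\boldsymbol O^\top)$ for orthogonal $\boldsymbol O$, and $\boldsymbol P\boldsymbol u=\boldsymbol 0$. Given $\boldsymbol u$, the projection $\boldsymbol P$ therefore has the law in Lemma C.2.

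Also, $\boldsymbol u$ is rotationally invariant with $\|\boldsymbol u\|^2=r\|\boldsymbol x\|^2$. It is thus distributed as a standard Gaussian vector times a scalar that tends to $1$ in probability. By the law of large numbers,

$$s/k\to\delta(1+\varepsilon)/\varepsilon\quad\text{and}\quad\beta\to\bar\beta\quad\text{in probability},\qquad\mathbb E\|\boldsymbol e\|^2/n\to D_{\rm in}.$$

Define the events

$$\Omega_0=\{s/k\le3\delta/\varepsilon,\ \beta\le2\bar\beta\},\qquad\Omega=\Omega_0\cap\{\|\boldsymbol M-\eta\boldsymbol M\boldsymbol P\boldsymbol M\|\le1/2\}.$$

By (18), $\bar\beta$ and $\delta/\varepsilon$ are small. Lemma C.2 then gives $\mathbb P(\Omega)\to1$.

**Error of the decoder.** The iteration (6) changes only saturated coordinates. So $\hat{\boldsymbol u}^\ell-\boldsymbol u=\boldsymbol e+\boldsymbol\xi^\ell$, where $\boldsymbol\xi^\ell=\boldsymbol M(\hat{\boldsymbol u}^\ell-\boldsymbol u)$ is orthogonal to $\boldsymbol e$. Since $\boldsymbol P\boldsymbol u=\boldsymbol 0$,

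$$\boldsymbol\xi^{\ell+1}=(\boldsymbol M-\eta\boldsymbol M\boldsymbol P\boldsymbol M)\,\boldsymbol\xi^\ell-\eta\boldsymbol M\boldsymbol P\boldsymbol e,\qquad\boldsymbol\xi^0=-\boldsymbol M\boldsymbol u .$$

On $\Omega$, this gives $\|\boldsymbol\xi^\ell\|\le2^{-\ell}\|\boldsymbol u\|+2\|\eta\boldsymbol M\boldsymbol P\boldsymbol e\|$. Apply the second bound of Lemma C.2 conditionally on $\boldsymbol u$, on the event $\Omega_0$. Together with (18), it yields

$$\mathbb E\big[\mathbb 1_\Omega\|\hat{\boldsymbol u}^{\ell_*}-\boldsymbol u\|^2\big]\le(1+\alpha/2)\,\mathbb E\|\boldsymbol e\|^2+2\cdot4^{-\ell_*}n .$$

To handle the complement of $\Omega$, note that $\|\hat{\boldsymbol u}^{\ell_*}\|\le(1+\eta)^{\ell_*}T\sqrt n$ always holds. Here $\eta$ stays bounded as $d\to\infty$, and $\mathbb E\|\boldsymbol u\|^4\le3n^2$. By Cauchy–Schwarz, the complement contributes $o(n)$.

Finally, $\boldsymbol x=r^{-1}\boldsymbol B^\top\boldsymbol u$, so $\|\hat{\boldsymbol x}-\boldsymbol x\|^2/d\le\|\hat{\boldsymbol u}^{\ell_*}-\boldsymbol u\|^2/n$. Using (19) and $4^{-\ell_*}\le e^{-4\rho}$, we obtain for large $\rho$

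$$\limsup_{d\to\infty}\ \mathbb E_{\boldsymbol U}\mathcal R\le(1+\alpha/2)D_{\rm in}+2e^{-4\rho}<\kappa e^{-2\rho}(1-\alpha).$$

For every large $d$, some realization of $\boldsymbol U$ therefore satisfies (7). Comparing with (5) gives $\mathcal R_{\rm all}(R)<\mathcal R_{\rm narrow}(R)$. ∎
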